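# Learned Action Representations Are Optimal Transport Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning agents with many actions often embed them by training a softmax decoder to recognize which action caused a transition. We determine where this loss places each action when the actions are numerous, the temperature is low and the transition noise is small. For a decoder with affine scores, the embeddings converge to the quadratic optimal transport map from the distribution of action effects to the uniform distribution on the embedding space. With weight decay the target is Gaussian instead. We find the exact noise scale at which this fails and characterize the limit at that scale. When the encoder is also learned, it maximizes entropy, and we compare the optimal losses of affine, Euclidean and inner-product scores.

## 1. Introduction

An agent that chooses among thousands of actions must transfer what it learns about one action to others. Chandak et al. (2019) proposed to let the policy act in a low-dimensional embedding space, and to learn the embeddings by predicting each action from the transition it produced. In a maze with $2^{12}$ actions, they found that the embeddings formed a smooth copy of the actions' displacements, squashed near the boundary of the embedding space (their Figure 4).

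Their loss asks only that actions be told apart, and their theory does not describe its minimizer. In this paper we ask: *which map from an action's effect to its embedding does the loss select?*

For a standard softmax layer, the answer is the Brenier map, that is, the unique gradient of a convex function that spreads the observed effects uniformly over the embedding space. An action's embedding is therefore the multivariate rank of its effect. This happens although the loss mentions neither a transport cost nor a target distribution.

The main difficulty is that the embeddings are free parameters. They could form clusters or lattices at the resolution of the softmax, so we cannot assume that they follow a smooth map. We prove an inequality, valid for every decoder, which implies that such structure gains nothing in the limit.

After the background and related work, we present the following contributions:

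- Matching asymptotic bounds on the supervised loss, with no smoothness assumption on the distribution of effects.
- Convergence of every near-optimal embedding to the Brenier map (Theorem 1).
- The limit at the critical noise level, in closed form for independent effects (Theorem 2).
- The limit with a learned encoder, including the Euclidean score used in the original experiments (Theorem 3).

## 2. Background

A data-collecting policy generates a transition $(S,A,S')$, where $A$ lies in a finite set and $p_a:=P(A=a)>0$. An encoder produces $X=\hat g(S,S')\in\mathbb R^d$, with finite second moment. Action $a$ has an embedding $w_a\in\mathcal E\subseteq\mathbb R^d$, and we write $W:=w_A$. The decoder and its loss are

$$\hat f(a|x)=\frac{e^{(w_a\cdot x+b_a)/\tau}}{\sum_c e^{(w_c\cdot x+b_c)/\tau}},\qquad \mathcal L=-\mathbf E\log\hat f(A|X)+\tfrac12\mathbf E\,V(W),$$

where $\tau$ is the temperature and $V$ is an optional penalty. The decoder is *affine* if the offsets $b_a$ are learned, *Euclidean* if $b_a=-|w_a|^2/2$, and *inner-product* if $b_a=0$. Chandak et al. state the last and report using the second, with $\mathcal E=[-1,1]^d$ and $V=0$.

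Let $\ell(a,x):=\log(\hat f(a|x)/p_a)$ and $L:=\ell(A,X)$. We define the *gain* as $G:=\mathbf EL+\frac d2\log(2\pi\tau)$, so that

$$\mathcal L=H(A)+\tfrac d2\log(2\pi\tau)-G+\tfrac12\mathbf E\,V(W).\tag{1}$$

Here $H$ is Shannon entropy. We write $\Rightarrow$ for convergence in law, $\mathsf W_2$ for the Wasserstein distance between laws, and $h$ for differential entropy, with $h=-\infty$ when there is no density. For a finite-valued $J$, the entropy $h(J,Y)$ is relative to counting measure times Lebesgue measure. Entropy is upper semicontinuous under convergence in law with bounded second moments.

For densities $\rho$ and $\nu$, there is a $\rho$-a.e. unique gradient of a convex function, $\nabla\varphi$, that pushes $\rho$ to $\nu$ (Brenier, 1991; McCann, 1995). This is the *Brenier map*. With $\nabla^2\varphi$ the almost-everywhere Hessian, $\rho=\nu(\nabla\varphi)\det\nabla^2\varphi$ holds $\rho$-a.e. (McCann, 1997). Hence, when both entropies are finite,

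$$\int\rho\log\det\nabla^2\varphi=h(\nu)-h(\rho).\tag{2}$$

For a compact convex set $K$ with nonempty interior, $\mathcal C(K)$ denotes the finite convex functions on $\mathbb R^d$ whose gradients lie in $K$. If $\nu$ is supported in $K$, its Brenier potential can be taken in $\mathcal C(K)$. Every $\varphi\in\mathcal C(K)$ has $\int\det\nabla^2\varphi\le|K|$, so the left side of (2) is defined in $[-\infty,\infty)$ whenever $h(\rho)$ is finite.

## 3. Related Work

**Action Representations:** Dulac-Arnold et al. (2015) take the embeddings as given, and Chandak et al. (2019) learn them. Identifiability results determine representations up to a class of transformations: linear ones for softmax models with equal predictions (Roeder et al., 2021), or invertible ones for latent actions (Liu et al., 2026). We identify the transformation itself, in a regime where the decoder need not fit the true posterior.

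**Many-Class Classification:** The closest results are those of Wang and Isola (2020) and Lu and Steinerberger (2020), who obtain the uniform distribution on a sphere as the minimizer for free features. Jiang et al. (2023) characterize the zero-temperature classifier for free features as a spherical code. They study empirically which class receives which vector, and call this the assignment problem. In our setting the features are prescribed, and we determine both the distribution and the assignment.

**Entropic Transport:** With optimal offsets, $\tau\mathbf EL$ is an entropic transport cost minus the cost of the pairing $(X,W)$. Up to sign and normalization, this is the entropic Monge gap, which Uscidda and Cuturi (2023) use as a regularizer when fitting maps to a given target.

The term $\frac12(h(\rho)+h(\nu))$ in the small-noise expansion of the entropic cost is known (Erbar et al., 2015; Pal, 2019; Conforti and Tamanini, 2021). See Cardoso-Perelló et al. (2026) and Nenna et al. (2026) for recent developments. Because our learner *maximizes* over a marginal, we need an upper bound along every sequence of atomic marginals that vary with the temperature. Our proof uses Minty's change of variables, which Carlier et al. (2023) and Malamut and Sylvestre (2023) applied to entropic transport.

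**Other Domains:** Histogram equalization (Laughlin, 1981) and infomax (Bell and Sejnowski, 1995) maximize the entropy of a code by design. Chernozhukov et al. (2017) use transport maps to define multivariate ranks.

## 4. Geometry of the Learned Representations

We consider a sequence of problems with $\tau\to0$, the limit in which the decoder becomes deterministic. The action set and the data vary along the sequence, while $d$, $\mathcal E$ and $V$ are fixed. We suppress the index. Parameters are *near-optimal* if their loss is within $o(1)$ of the infimum.

We first bound the gain. We then treat a fixed encoder, noisy transitions and a learned encoder, in that order.

### 4.1 Bounds on the Supervised Loss

The first bound holds at every temperature and for every decoder.

**Lemma 1.** *Let $J$ be a finite-valued function of $(A,X)$, let $M_j$ be symmetric positive definite matrices, and put $Y=\frac12(M_JX+M_J^{-1}W)$. Let $N\sim\mathcal N(0,\frac\tau2I)$ be independent of $(A,X)$. For all $q_j\ge0$ with $\sum_j\int q_j=1$,*

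$$\mathbf E\Big[e^{L/2}\sqrt{q_J(Y+N)}\Big]\le(2\pi\tau)^{-d/4}.$$

*In particular, $G\le h(J,Y+N)$.*

Adapting the matrices to the local stretching of the limiting embedding makes this bound sharp.

**Lemma 2.** *Suppose that $\tau\to0$, that $(X,W)\Rightarrow(\bar X,\bar W)$ with bounded second moments, and that $G\to\bar G\in\mathbb R$. Then $\bar X$ and $\bar W$ have densities with finite entropy, $\bar W=\nabla\varphi(\bar X)$ for some convex $\varphi$, and*

$$\bar G\le\tfrac12h(\bar X)+\tfrac12h(\bar W).$$

*Moreover, for an independent copy $(A',X')$ of $(A,X)$,*

$$\tau\,\mathbf E\big(\ell(A,X')-L\big)^+\to0,\qquad \tau\,\mathbf E\big(\ell(A',X)-L\big)^+\to0.\tag{3}$$

For the converse, we associate with each action an *effect* $u_a\in\mathbb R^d$, such as $\mathbf E[X|A=a]$. The effects should fill a continuum at the softmax resolution $\sqrt\tau$, and the noise should be below that resolution.

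**Assumption 1.** There is a density $\rho$ with finite second moment and finite entropy such that $\mathsf W_2^2(u_A,\rho)=o(\tau)$.

**Assumption 2.** $\mathbf E|X-u_A|^2=o(\tau)$.

Below, $U\sim\rho$ is coupled to $A$ so that $\mathbf E|U-u_A|^2\to0$.

**Lemma 3.** *Under Assumptions 1–2, for every $\varphi\in\mathcal C(K)$ there are affine decoders with embeddings in $K$ such that $(X,W)\Rightarrow(U,\nabla\varphi(U))$ and*

$$\liminf G\ge h(\rho)+\tfrac12\int\rho\log\det\nabla^2\varphi.$$

*If $p$ is uniform, the Euclidean decoder with $w_a=u_a$ has $\liminf G\ge h(\rho)$.*

Appendices A–C prove these lemmas.

### 4.2 Learning $\hat f$ For a Fixed $\hat g$

**Assumption 3.** $\mathcal E$ is closed and convex with nonempty interior, and $V$ is continuous on $\mathcal E$ with $V(w)\ge c|w|^2-C$ for some $c,C>0$.

Let $Z=\int_{\mathcal E}e^{-V}$, and let $\nu=e^{-V}/Z$ on $\mathcal E$. A bounded $\mathcal E$ with $V=0$ gives the uniform distribution. Weight decay, $V(w)=\lambda|w|^2/2$ on $\mathbb R^d$, gives a Gaussian.

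**Theorem 1.** *Under Assumptions 1–3, let $T$ be the Brenier map from $\rho$ to $\nu$. Every near-optimal sequence of affine decoders satisfies*

$$\mathbf E\,|w_A-T(U)|^2\to0,$$

*and*

$$\inf\mathcal L=H(A)+\tfrac d2\log(2\pi\tau)-\tfrac12h(\rho)-\tfrac12\log Z+o(1).$$

*Proof.* By (1), the learner maximizes $\Gamma:=G-\frac12\mathbf EV(W)$. Let $K$ be the intersection of $\mathcal E$ with a large closed ball. Apply Lemma 3 to the Brenier potential from $\rho$ to $\nu(\cdot|K)$. By (2), and because $V$ is bounded and continuous on $K$, the resulting decoders have

$$\liminf\Gamma\ge\tfrac12h(\rho)+\tfrac12\log\int_Ke^{-V}.$$

Letting the ball grow shows that every near-optimal sequence satisfies

$$\liminf\Gamma\ge\tfrac12h(\rho)+\tfrac12\log Z.\tag{4}$$

Lemma 1, with constant $J$ and $M=I$, gives $G\le C'+\frac d2\log(1+\mathbf E|W|^2)$ for every decoder. By the growth of $V$, $\Gamma$ is bounded above, and $\mathbf E|W|^2$, $G$ and $\mathbf EV(W)$ are bounded along near-optimal sequences.

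Take any subsequence along which $G$, $\mathbf EV(W)$ and the law of $(X,W)$ converge. Then $\bar X\sim\rho$, and Lemma 2 with Fatou's lemma gives

$$\lim\Gamma\le\tfrac12\big(h(\rho)+h(\bar W)-\mathbf EV(\bar W)\big)=\tfrac12\big(h(\rho)+\log Z-\mathrm{KL}(\bar W\,\|\,\nu)\big).$$

Comparison with (4) proves the formula for the loss, and forces $\bar W\sim\nu$ and $\mathbf EV(W)\to\mathbf EV(\bar W)$. Since $\bar W=\nabla\varphi(\bar X)$, uniqueness of the Brenier map gives $\bar W=T(\bar X)$.

Thus $(U,W)\Rightarrow(U,T(U))$ along the full sequence. The convergence of $\mathbf EV(W)$ makes $|W|^2$ uniformly integrable. For every bounded continuous $T'$ it follows that

$$\limsup\|W-T(U)\|_{L^2}\le2\|T-T'\|_{L^2(\rho)}.$$

Such $T'$ are dense in $L^2(\rho)$. ∎

For convex $V$, minimizing $\mathcal L$ is a convex problem, so the theorem describes ordinary multinomial logistic regression. It also shows that the representation depends on the data-collecting policy. When $\nu$ is uniform, $\det\nabla T=|\mathcal E|\rho$, so a group of actions receives volume in proportion to its frequency. This restricts on-policy training.

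**Corollary 1.** *Let $\mathcal E$ be bounded and $V=0$ in Theorem 1. Suppose that the data come from sampling $E\in\mathcal E$ from an internal policy and executing the action with the nearest embedding. If these same embeddings are near-optimal for the data, then the state-averaged law of $E$ tends to the uniform law.*

*Proof.* We have $w_A\Rightarrow\nu$, so the embeddings become dense in $\mathcal E$. Hence $|w_A-E|\to0$, and $E\Rightarrow\nu$. ∎

### 4.3 Learning $\hat f$ From Noisy Transitions

Noise at the scale $\sqrt\tau$ penalizes steep embeddings and changes the limit.

**Theorem 2.** *Let $\mathcal E$ be compact and convex with nonempty interior, and let $V=0$. Suppose that Assumption 1 holds with $\mathsf W_2(u_A,\rho)=o(\tau)$, and that $\rho$ has an integrable weak gradient. Let $X=u_A+\sqrt{\kappa\tau}\,\xi$, where $\kappa>0$ and $\xi$ is an independent standard Gaussian. For near-optimal affine decoders, every subsequential limit of $(U,W)$ is $(U,\nabla\varphi(U))$, where $\varphi$ maximizes*

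$$\mathcal F_\kappa(\varphi)=\int\rho\log\det\nabla^2\varphi+\kappa\int\nabla\varphi\cdot\nabla\rho\qquad\text{over }\mathcal C(\mathcal E).$$

*If $\mathcal E=[-1,1]^d$ and $\rho(u)=\prod_i\rho_i(u_i)$ with every $\rho_i>0$, then $\mathbf E|w_A-T^\kappa(U)|^2\to0$, where*

$$T^\kappa_i(u)=-1+\int_{-\infty}^{u_i}\frac{\rho_i(s)}{\lambda_i+\kappa\rho_i(s)}\,ds\tag{5}$$

*and $\lambda_i>0$ is the unique value for which the integral over $\mathbb R$ equals $2$.*

The proof is in Appendix D. At $\kappa=0$, formula (5) is the Brenier map, and for every $\kappa>0$ it is a different map. Hence $o(\tau)$ in Assumption 2 cannot be replaced by any positive multiple of $\tau$. As $\kappa\to\infty$, the rescaled slope $\kappa\,\partial_iT_i^\kappa$ tends to $1$, recovering the linear embedding of discriminant analysis.

### 4.4 Learning $\hat f$ and $\hat g$ Simultaneously

Now let $X=\hat g(\Delta)$, where $\Delta\in\mathbb R^D$ describes the transition, for example $\Delta=S'-S$.

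**Assumption 4.** $\mathcal E$ is compact and convex with nonempty interior, and $V=0$. There are points $v_a$ and a random vector $\bar\Delta$ with

$$\mathbf E|\Delta-v_A|^2+\mathsf W_2^2(v_A,\bar\Delta)=o(\tau).$$

The encoder ranges over a family $\mathcal G$ of maps $\mathbb R^D\to\mathcal E$ that has a common Lipschitz constant and is closed under locally uniform convergence. Finally, $h^\star:=\sup_{g\in\mathcal G}h(g(\bar\Delta))>-\infty$.

**Theorem 3.** *Under Assumption 4, take a near-optimal sequence of encoders and decoders, and any subsequence along which $\hat g\to g$ locally uniformly.*

*(a) For affine decoders, $G\to\frac12(h^\star+\log|\mathcal E|)$ and $h(g(\bar\Delta))=h^\star$. Moreover $(X,W)\Rightarrow(g(\bar\Delta),T(g(\bar\Delta)))$, where $T$ is the Brenier map from the law of $g(\bar\Delta)$ to the uniform law on $\mathcal E$.*

*(b) For Euclidean decoders and uniform $p$, $G\to h^\star$, $h(g(\bar\Delta))=h^\star$, and $\mathbf E|w_A-g(v_A)|^2\to0$.*

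*(c) For inner-product decoders and uniform $p$, $G\to-\infty$.*

The proof is in Appendix E. The number $\delta=\log|\mathcal E|-h^\star$ is the least KL divergence from uniformity that the encoder can achieve. Relative to an encoder with uniform output, the Euclidean decoder loses $\delta$ nats and the affine decoder loses exactly $\delta/2$. The inner-product decoder loses an unbounded amount. This is consistent with the preference for Euclidean scores reported by Chandak et al.

## 5. Analysis of the Maze Domain

We evaluate these limits analytically for an idealized maze without walls.

**Domain:** An action switches on a subset of $m$ equally spaced unit actuators, and the displacement is their sum. Under uniformly random actions, the displacement divided by $\sqrt{m/8}$ converges to $\mathcal N(0,I_2)$ in $\mathsf W_2$, by the central limit theorem. Our assumptions on the effects therefore hold when $\tau$ decreases slowly enough with $m$.

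**Fixed encoder:** Let $X$ be the normalized displacement and $\mathcal E=[-1,1]^2$. With $\Phi$ the Gaussian distribution function, Theorem 1 gives

$$T(u)=\big(2\Phi(u_1)-1,\;2\Phi(u_2)-1\big).$$

This map is smooth and saturates at the boundary, although no saturating function appears in the model. With weight decay in place of the bound, the limit is the linear map $u/\sqrt\lambda$.

**Learned encoder:** Take the Euclidean decoder and $g(v)=\tanh(Mv+c)$, with $(M,c)$ in a large closed ball. If $M$ has rows $m_i$, then

$$h(g(\bar\Delta))=h(\bar\Delta)+\log|\det M|+\sum_i\mathbf E\log\operatorname{sech}^2(|m_i|\zeta+c_i),\qquad\zeta\sim\mathcal N(0,1).$$

At a maximum, Hadamard's inequality makes the rows orthogonal. Strict concavity and symmetry then give $c=0$ and $|m_i|=s$, where $2s\,\mathbf E[\zeta\tanh(s\zeta)]=1$. By Theorem 3(b), every limiting embedding is $\tanh(sOv)$ for an orthogonal matrix $O$.

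## 6. Conclusion

We identified the representation selected by the action-prediction loss. (a) Geometry: with affine scores, it is the optimal transport map from effects to a distribution fixed by the constraint or penalty. (b) Noise: this description holds below the scale $\sqrt\tau$ and changes at that scale. (c) Architecture: a learned encoder maximizes entropy, and free offsets remove half of its remaining excess loss. The results are asymptotic and give no rates, whereas the original experiments used $\tau=1$. They also require that the encoded effect of an action be nearly independent of the state.

## References

- Barber, D. and Agakov, F. The IM algorithm: a variational approach to information maximization. NIPS, 2003.
- Bell, A. and Sejnowski, T. An information-maximization approach to blind separation and blind deconvolution. *Neural Computation*, 1995.
- Brenier, Y. Polar factorization and monotone rearrangement of vector-valued functions. *CPAM*, 1991.
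- Cardoso-Perelló, C., González-Sanz, A., and Nutz, M. Sharp asymptotics for regularized optimal transport. arXiv:2607.18191, 2026.
- Carlier, G., Pegon, P., and Tamanini, L. Convergence rate of general entropic optimal transport costs. *Calc. Var. PDE*, 2023.
- Chandak, Y., Theocharous, G., Kostas, J., Jordan, S., and Thomas, P. Learning action representations for reinforcement learning. ICML, 2019.
- Chernozhukov, V., Galichon, A., Hallin, M., and Henry, M. Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.*, 2017.
- Conforti, G. and Tamanini, L. A formula for the time derivative of the entropic cost and applications. *J. Funct. Anal.*, 2021.
- Dulac-Arnold, G. et al. Deep reinforcement learning in large discrete action spaces. arXiv:1512.07679, 2015.
- Erbar, M., Maas, J., and Renger, M. From large deviations to Wasserstein gradient flows in multiple dimensions. *Electron. Commun. Probab.*, 2015.
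- Jiang, J. et al. Generalized neural collapse for a large number of classes. arXiv:2310.05351, 2023.
- Laughlin, S. A simple coding procedure enhances a neuron's information capacity. *Z. Naturforsch. C*, 1981.
- Liu, H. et al. SCAR: Self-supervised continuous action representation learning. arXiv:2605.16412, 2026.
- Lu, J. and Steinerberger, S. Neural collapse with cross-entropy loss. arXiv:2012.08465, 2020.
- Malamut, H. and Sylvestre, M. Convergence rates of the regularized optimal transport: disentangling suboptimality and entropy. arXiv:2306.06940, 2023.
- McCann, R. Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.*, 1995.
- McCann, R. A convexity principle for interacting gases. *Adv. Math.*, 1997.
- Nenna, L., Pass, B., Pegon, P., and Tocquec, L. First-order Γ-expansion for entropic optimal transport with non-degenerate costs. arXiv:2610.10257, 2026.
- Pal, S. On the difference between entropic cost and the optimal transport cost. arXiv:1905.12206, 2019.
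- Rockafellar, R. T. *Convex Analysis*. Princeton, 1970.
- Roeder, G., Metz, L., and Kingma, D. On linear identifiability of learned representations. ICML, 2021.
- Uscidda, T. and Cuturi, M. The Monge gap: a regularizer to learn all transport maps. ICML, 2023.
- Wang, T. and Isola, P. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.

# Appendix

## A. Proof of Lemma 1

Primes denote an independent copy. Since $\sum_ap_ae^{\ell(a,x)}=1$ for every $x$,

$$\mathbf Ee^{\ell(A',X)}=\mathbf Ee^{\ell(A,X')}=1.\tag{6}$$

The offsets and normalizers cancel in the identity

$$\ell(A',X)+\ell(A,X')=L+L'-(W-W')\cdot(X-X')/\tau.$$

On the event $J=J'$, apply $\alpha\cdot\beta\le|\alpha+\beta|^2/4$ to $\alpha=M_J(X-X')$ and $\beta=M_J^{-1}(W-W')$. This gives $(W-W')\cdot(X-X')\le|Y-Y'|^2$. By (6) and the arithmetic–geometric mean inequality,

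$$1\ge\mathbf E\Big[e^{(L+L')/2}\,e^{-|Y-Y'|^2/2\tau}\,\mathbf 1_{J=J'}\Big].$$

We factor the Gaussian kernel, as in Lu and Steinerberger (2020). If $\gamma$ is the density of $N$, then

$$\int\gamma(z-y)\gamma(z-y')\,dz=(2\pi\tau)^{-d/2}e^{-|y-y'|^2/2\tau}.$$

Therefore the functions $m_j(z)=\mathbf E[e^{L/2}\gamma(z-Y)\mathbf 1_{J=j}]$ satisfy $\sum_j\int m_j^2\le(2\pi\tau)^{-d/2}$. The expectation in the lemma equals $\sum_j\int m_j\sqrt{q_j}$, so Cauchy–Schwarz proves the first claim. For the second, take $q$ to be the density of $(J,Y+N)$ and apply Jensen's inequality. ∎

## B. Proof of Lemma 2

**Step 1: proof of (3).** Use Lemma 1 with constant $J$, $M=I$ and the standard Gaussian density $q$. The variable

$$R=L+\tfrac d2\log(2\pi\tau)+\log q(Y+N)$$

has $\mathbf Ee^{R/2}\le1$, so $\mathbf ER^+\le2$. The bounded second moments give $\mathbf EL^+=O(\log(1/\tau))$. Since $G$ converges, $\mathbf EL\ge0$ eventually, and so $\mathbf E|L|=O(\log(1/\tau))$. By (6), the positive parts of $\ell(A,X')$ and $\ell(A',X)$ have expectation at most $1$. This proves (3).

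**Step 2: convexity.** For $k\ge2$ independent copies, indexed cyclically,

$$\sum_iW_i\cdot(X_{i+1}-X_i)=\tau\sum_i\big(\ell(A_i,X_{i+1})-L_i\big).$$

By (3), the corresponding sum for copies of $(\bar X,\bar W)$ is almost surely nonpositive. By continuity, the support of $(\bar X,\bar W)$ is cyclically monotone. It therefore lies in the graph of $\partial\varphi$ for a closed proper convex $\varphi$ (Rockafellar, 1970, §24).

Put $Q=\bar X+\bar W$ and $P=(\mathrm{Id}+\partial\varphi)^{-1}$. Then $\bar X=P(Q)$ and $\bar W=Q-P(Q)$. Both $P$ and $\mathrm{Id}-P$ are 1-Lipschitz gradients of convex functions on $\mathbb R^d$ (ibid., §31). Thus $B=\nabla P$ exists almost everywhere, is symmetric, and satisfies $0\preceq B\preceq I$.

Lemma 1 with $M=I$ and upper semicontinuity give $\bar G\le h(Q/2)$. So $Q$ has a density with finite entropy.

**Step 3: local change of variables.** For symmetric positive definite $M$, let $F_M=\frac12(MP+M^{-1}(\mathrm{Id}-P))$. If $\alpha\cdot\beta\ge0$, then

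$$|M\alpha+M^{-1}\beta|^2\ge|M\alpha|^2+|M^{-1}\beta|^2\ge c_M|\alpha+\beta|^2$$

for some $c_M>0$. Applied to increments of $P$ and $\mathrm{Id}-P$, this shows that $F_M$ is bi-Lipschitz. Applied to $Bv$ and $(I-B)v$, it shows that

$$\Psi(M,B):=\log\big|\det\tfrac12(MB+M^{-1}(I-B))\big|$$

is finite and continuous on $\{M\succ0,\ 0\preceq B\preceq I\}$.

Partition $\mathbb R^d$ into finitely many cubes and their complement, and let $M(\cdot)$ be constant on each cell. In Lemma 1, let $J$ be the cell containing $X+W$. The cell boundaries are null for $Q$, so $(J,Y+N)\Rightarrow(\bar J,F_{M(Q)}(Q))$, where $\bar J$ is the cell of $Q$. Upper semicontinuity and a change of variables on each cell give

$$\bar G\le h(Q)+\mathbf E\,\Psi(M(Q),B(Q)).\tag{7}$$

By approximation with averages over dyadic cubes and bounded convergence, (7) extends to every measurable $M(\cdot)$ with $\eta I\preceq M\preceq\eta^{-1}I$ for some $\eta>0$.

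Choose $M=(I-B+\epsilon I)^{1/2}(B+\epsilon I)^{-1/2}$. An eigenvalue $t$ of $B$ contributes to the determinant the factor

$$\frac t2\sqrt{\frac{1-t+\epsilon}{t+\epsilon}}+\frac{1-t}2\sqrt{\frac{t+\epsilon}{1-t+\epsilon}}\le\sqrt{(t+\epsilon)(1-t+\epsilon)}.$$

Letting $\epsilon\downarrow0$, monotone convergence yields

$$\bar G\le h(Q)+\tfrac12\mathbf E\log\det B(Q)+\tfrac12\mathbf E\log\det(I-B(Q)).\tag{8}$$

**Step 4: the two entropies.** Both expectations in (8) are nonpositive, so both are finite. In particular, $B(Q)$ is almost surely invertible. The fibers of $P$ are the convex sets $x+\partial\varphi(x)$, so $P$ is injective on the set where its derivative exists and is invertible. The area formula now shows that $\bar X$ has a density and

$$h(\bar X)=h(Q)+\mathbf E\log\det B(Q).$$

The same argument for $\mathrm{Id}-P$ gives $h(\bar W)=h(Q)+\mathbf E\log\det(I-B(Q))$. Substituting in (8) proves the bound. Since $\bar X$ has a density, $\varphi$ is almost surely differentiable at $\bar X$, and $\bar W=\nabla\varphi(\bar X)$. ∎

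## C. Proof of Lemma 3

**Step 1: smooth potentials.** Let $\psi$ be smooth, with $c(1+|x|)^{-3}I\preceq\nabla^2\psi(x)\preceq\Lambda I$ for some $c,\Lambda>0$. Set $w_a=\nabla\psi(u_a)$ and

$$D(x,u)=\psi(x)-\psi(u)-\nabla\psi(u)\cdot(x-u).$$

Choose offsets that maximize $G$. They exist because the cross-entropy is invariant under common shifts of $b$ and diverges as $\max b-\min b\to\infty$. Their first-order condition is $\mathbf E\hat f(a|X)=p_a$.

Draw $\tilde A\sim\hat f(\cdot|X)$. Then $\tilde A\sim p$, and $\mathbf E\ell(\tilde A,X)$ is the mutual information $I(\tilde A;X)$. The quantity $\ell(a,x)+D(x,u_a)/\tau$ is a function of $a$ plus a function of $x$, so it has the same mean under $(A,X)$ and $(\tilde A,X)$. Assumption 2 gives $\mathbf ED(X,u_A)=o(\tau)$. Hence

$$\mathbf EL\ge I(\tilde A;X)+\mathbf ED(X,u_{\tilde A})/\tau-o(1).\tag{9}$$

By Assumptions 1–2, we can draw $\tilde U\sim\rho$, conditionally independent of $\tilde A$ given $X$, with $\mathbf E|\tilde U-X|^2=o(\tau)$. Fix $\epsilon>0$, and put $t=(1+\epsilon)\tau$ and $z_t(u)=\int e^{-D(x,u)/t}dx$. Data processing and nonnegativity of KL divergence (the bound of Barber and Agakov, 2003) give

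$$I(\tilde A;X)\ge I(\tilde A;\tilde U)\ge h(\rho)-\mathbf ED(\tilde U,u_{\tilde A})/t-\mathbf E\log z_t(u_{\tilde A}).$$

The function $D(\cdot,u)$ is nonnegative with $\Lambda$-Lipschitz gradient, so $|\nabla_xD|^2\le2\Lambda D$. Taylor's theorem then gives

$$D(\tilde U,u)\le(1+\epsilon)D(X,u)+\tfrac\Lambda2(1+\epsilon^{-1})|\tilde U-X|^2.$$

Inserting the last two displays in (9), and writing $k_t(u)=\log\big(z_t(u)/(2\pi t)^{d/2}\big)$, we obtain

$$G\ge h(\rho)-\mathbf Ek_t(u_{\tilde A})-\tfrac d2\log(1+\epsilon)-o(1).\tag{10}$$

For $t\le1$, the Hessian bounds and convexity imply

$$\tfrac c2(2+|u|)^{-3}\min(|y|^2,|y|)\le D(u+\sqrt t\,y,u)/t\le\tfrac\Lambda2|y|^2.$$

Thus $|k_t(u)|\le C\log(2+|u|)$. By dominated convergence, $k_t\to-\frac12\log\det\nabla^2\psi$ locally uniformly. Since $u_{\tilde A}\Rightarrow\rho$ with bounded second moments, we can pass to the limit in (10) and then let $\epsilon\downarrow0$. This proves the bound for $\psi$, and continuity gives $(X,W)\Rightarrow(U,\nabla\psi(U))$.

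**Step 2: general potentials.** Let $K$ contain the ball of radius $r$ about $w_0$, and let $\varphi_0(x)=w_0\cdot x+r\sqrt{1+|x|^2}$. For a standard mollifier $\chi_\eta$, put

$$\psi=(1-\delta)\,\varphi*\chi_\eta+\delta\varphi_0.$$

This function belongs to $\mathcal C(K)$ and satisfies the hypotheses of Step 1. The singular part of the distributional Hessian of $\varphi$ is positive semidefinite. Therefore $\nabla^2(\varphi*\chi_\eta)\succeq(\nabla^2\varphi)*\chi_\eta$, and the right side tends to $\nabla^2\varphi$ almost everywhere. Fatou's lemma, with the $\rho$-integrable lower bound $\log\det(\delta\nabla^2\varphi_0)$, gives

$$\liminf_{\eta\to0}\int\rho\log\det\nabla^2\psi\ge d\log(1-\delta)+\int\rho\log\det\nabla^2\varphi.$$

Also $\nabla\psi\to\nabla\varphi$ almost everywhere as $\eta,\delta\to0$. A diagonal sequence proves the first claim.

**Step 3: the Euclidean decoder.** Take $\psi(x)=|x|^2/2$ with the Euclidean offsets. For uniform $p$, the quantity $\ell(a,x)+D(x,u_a)/\tau$ depends only on $x$, and

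$$\mathbf E\ell(\tilde A,X)=\mathbf E\,\mathrm{KL}(\hat f(\cdot|X)\,\|\,p)\ge I(\tilde A;X).$$

So (9) and (10) hold whatever the law of $\tilde A$. Here $k_t=0$, which proves the second claim. ∎

## D. Proof of Theorem 2

**Step 1: the cost of noise.** For a given decoder, let $G^0$ be its gain on the noiseless data $(A,u_A)$. Define

$$\varphi_\tau(x)=\tau\log\sum_ae^{(w_a\cdot x+b_a)/\tau},$$

which belongs to $\mathcal C(\mathcal E)$. Since $\mathbf E[W\cdot\xi]=0$,

$$G-G^0=-\tau^{-1}\,\mathbf E\big[\varphi_\tau(u_A+\sqrt{\kappa\tau}\,\xi)-\varphi_\tau(u_A)\big].$$

The functions $\varphi_\tau$ are uniformly Lipschitz and $\mathsf W_2(u_A,\rho)=o(\tau)$, so replacing $u_A$ by $U$ changes this expression by $o(1)$. Let $\gamma_s$ be the density of $\mathcal N(0,sI)$. The heat equation and integration by parts give

$$\frac d{ds}\mathbf E\varphi_\tau(U+\sqrt s\,\xi)=-\frac12\int\nabla\varphi_\tau\cdot(\nabla\rho*\gamma_s).$$

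As $s\to0$, $\nabla\rho*\gamma_s\to\nabla\rho$ in $L^1$. Hence, uniformly over decoders,

$$G=G^0+\frac\kappa2\int\nabla\varphi_\tau\cdot\nabla\rho+o(1).\tag{11}$$

In particular, $G-G^0$ is bounded.

**Step 2: passage to the limit.** Suppose that $G^0$ converges to a finite limit and $(u_A,W)\Rightarrow(\bar X,\bar W)$. Along a further subsequence, $\varphi_\tau-\varphi_\tau(0)$ converges locally uniformly to some $\varphi\in\mathcal C(\mathcal E)$, and the gradients converge almost everywhere. We have

$$\tau\big(\ell(A,u_{A'})-\ell(A,u_A)\big)=W\cdot(u_{A'}-u_A)-\varphi_\tau(u_{A'})+\varphi_\tau(u_A).$$

By (3) for the noiseless data, almost surely

$$\varphi(x)\ge\varphi(\bar X)+\bar W\cdot(x-\bar X)\quad\text{for all }x\in\operatorname{supp}\rho.$$

Almost surely, $\bar X$ is both a density point of this support and a point of differentiability of $\varphi$. This forces $\bar W=\nabla\varphi(\bar X)$. So $G-G^0\to\frac\kappa2\int\nabla\varphi\cdot\nabla\rho$. This value depends only on the law of $(\bar X,\bar W)$, because $\nabla\rho=0$ almost everywhere on $\{\rho=0\}$.

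Applying this to the decoders of Lemma 3 shows that near-optimal decoders have

$$\liminf G\ge h(\rho)+\tfrac12\sup\mathcal F_\kappa>-\infty.$$

Their $G^0$ is then bounded below by (11), and above by Lemma 1. Along convergent subsequences, Lemma 2, (2) and (11) give $\lim G\le h(\rho)+\frac12\mathcal F_\kappa(\varphi)$. Thus $\varphi$ is a maximizer.

**Step 3: product densities.** The integral $\int\rho_i/(\lambda+\kappa\rho_i)$ is continuous and strictly decreasing in $\lambda>0$, from $\infty$ to $0$. This determines $\lambda_i$. Put $t_i=\rho_i/(\lambda_i+\kappa\rho_i)$. Each $\rho_i$ is bounded with finite second moment, so $\int\rho_i\log t_i$ is finite. Hadamard's inequality and $\log s\le s-1$ give

$$\log\det\nabla^2\varphi\le\sum_i\big(\log t_i+\partial_{ii}\varphi/t_i-1\big).$$

On almost every line parallel to the $i$th axis, $\partial_i\varphi$ is nondecreasing with values in $[-1,1]$. On such a line,

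$$\int\rho_i\frac{\partial_{ii}\varphi}{t_i}=\int(\lambda_i+\kappa\rho_i)\,\partial_{ii}\varphi\le2\lambda_i-\kappa\int\rho_i'\,\partial_i\varphi.$$

Integrating over the other coordinates yields

$$\mathcal F_\kappa(\varphi)\le\sum_i\Big(\int\rho_i\log t_i+2\lambda_i-1\Big).$$

The map (5) attains equality. Conversely, equality forces $\partial_{ii}\varphi=t_i$ almost everywhere. Since $\int t_i=2$ exhausts the range of $\partial_i\varphi$, we get $\nabla\varphi=T^\kappa$. Convergence in mean square follows as in Theorem 1. ∎

## E. Proof of Theorem 3

Every fixed $g'\in\mathcal G$ with $h(g'(\bar\Delta))>-\infty$ satisfies Assumptions 1–2, with $u_a=g'(v_a)$. So near-optimal sequences have $\liminf G\ge\frac12(h^\star+\log|\mathcal E|)$ in case (a), by Theorem 1. They have $\liminf G\ge h^\star$ in case (b), by Lemma 3. In case (c), suppose for a contradiction that $G$ is bounded below along a subsequence.

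In all three cases, $G$ is bounded above by Lemma 1. We pass to any further subsequence along which $G$ and the law of $(X,W)$ converge. Lemma 2 applies, with $\bar X$ distributed as $g(\bar\Delta)$. Let $\Sigma$ be the support of $\bar W$. Since $\bar W$ has a density, it is almost surely a Lebesgue density point of $\Sigma$.

**(a)** We have $\bar G\le\frac12(h(\bar X)+h(\bar W))$, where $h(\bar X)\le h^\star$ and $h(\bar W)\le\log|\mathcal E|$. The lower bound forces equality throughout. Thus $\bar W$ is uniform, and $\nabla\varphi$ is the stated Brenier map.

**(b)** Here

$$\tau(\ell(A',X)-L)=\tfrac12\big(|X-W|^2-|X-W'|^2\big).$$

By (3), $\bar W$ is almost surely a nearest point of $\Sigma$ to $\bar X$. If $\bar W\ne\bar X$, the open ball about $\bar X$ with $\bar W$ on its boundary misses $\Sigma$, so $\bar W$ is not a density point. Hence $\bar W=\bar X$ almost surely. Therefore $h^\star\le\bar G\le h(\bar X)\le h^\star$. Boundedness gives $\mathbf E|W-X|^2\to0$, and Assumption 4 gives $\mathbf E|X-g(v_A)|^2\to0$.

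**(c)** Here $\tau(\ell(A',X)-L)=(W'-W)\cdot X$. By (3), $\bar W$ almost surely maximizes $w\mapsto w\cdot\bar X$ over $\Sigma$. Since $\bar X$ has a density, it is almost surely nonzero. Then $\Sigma$ lies in a half-space with $\bar W$ on its boundary, which contradicts the fact that $\bar W$ is a density point. ∎
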